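# A SHORT PROOF OF WEAK CONVERGENCE FOR WEIGHTED EMPIRICAL U-PROCESSES

Claude

*Autonomous unpublished manuscript*

Schneemeier extended Silverman's limit theorem for weighted empirical processes of $U$-statistic structure to rowwise independent triangular arrays and to a larger class of weights. We give a short proof of his theorem, in both its truncated and its untruncated form, under his own conditions on the weight and the variance structure. No linear approximation of the $U$-process is needed. A single estimate for the predictable variation of a Doob martingale gives both the moment inequality and asymptotic normality, and a single bisection argument leads to tightness.

*AMS subject classification.* Primary 60F17; secondary 60G42.
*Key words and phrases.* $U$-process, weight function, triangular array, Doob martingale, maximal inequality.

## 1. Introduction.

Fix $m\in\mathbb N$, a measurable space $Z$ and a measurable kernel $h\colon Z^m\to\mathbb R$, which need not be symmetric. For each $n$, let $\xi_{n1},\dots,\xi_{nN}$ be independent random elements of $Z$, where $N=N(n)\ge m$ and $N\to\infty$. Let $E_N$ be the set of $m$-tuples $a$ of distinct indices from $\{1,\dots,N\}$, write $\xi_{na}=(\xi_{na_1},\dots,\xi_{na_m})$, and put

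$$H_n(t):=|E_N|^{-1}\sum_{a\in E_N}1\big(h(\xi_{na})\le t\big),\qquad \overline H_n:=\mathbb E H_n,\qquad U_n:=N^{1/2}\big[H_n-\overline H_n\big].$$

Silverman (1983) proved weak convergence of $U_n/q(\overline H_n)$ for i.i.d. observations and suitable weights $q$. Schneemeier (1993) dropped the assumption of identical distributions and weakened the condition on $q$. For a truncated process, he also replaced $\overline H_n$ in the weight by a general function $V_n$ that controls the variances of the increments of $U_n$. These results are his Theorems 3.4 and 3.5 and Corollaries 3.7 and 3.8, and we prove all four under his hypotheses. His almost sure results are not treated here.

His proof, the only one we know in this generality, has three stages.

1. The process $U_n$ is approximated by a von Mises process and then by a linear process. The error is bounded by a count over multi-indices and an induction on the order, and Bernstein's inequality is applied to the linear part.
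2. A fluctuation theorem of Billingsley (1968) is applied to the weighted process along a grid defined by $V_n$, with a second grid inside each cell. The argument is repeated for the modulus of continuity.
3. The finite-dimensional limits are found by a case distinction on $V_n(t)$ and a return to the linear approximation.

We replace the first and third stages by one observation. For a $U$-statistic with bounded kernel, normalized like $U_n$, the square root of the predictable variation of its Doob martingale moves by only $O(1/N)$ when one observation is changed. It is therefore within $O(N^{-1/2})$ of the standard deviation in every $L^p$, and both the moment inequality and the normal limit follow. We replace the second stage by one bisection of the unweighted process along $\overline H_n$. After that, $V_n$ and $q$ enter only through union bounds and a continuous cutoff. Apart from elementary facts, the proof rests on Doob's maximal inequality and the central limit theorem for martingales with bounded differences.

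Section 2 gives the hypotheses. Section 3 states the results and credits the ideas taken from earlier work. The proofs are in Section 4.

## 2. Definitions and the criterion for weak convergence.

Let $V_n\colon\mathbb R\to[0,1]$ be nondecreasing and right-continuous. We assume throughout that, for some constant $K$,

$$\mathbb E\big[U_n(t)-U_n(r)\big]^2\le K\big[V_n(t)-V_n(r)+N^{-1}\big]\qquad\text{for all } r<t \text{ and all } n. \tag{1}$$

The choice $V_n=\overline H_n$ is always allowed, since (as is checked in Section 4)

$$\mathbb E\big[U_n(t)-U_n(r)\big]^2\le m^2\big[\overline H_n(t)-\overline H_n(r)\big]\qquad\text{for all } r<t. \tag{2}$$

We give $H_n$, $\overline H_n$ and $V_n$ the value $0$ at $-\infty$ and the value $1$ at $+\infty$. Then $U_n(\pm\infty)=0$, and (1) and (2) extend to $[-\infty,\infty]$ by bounded convergence. The limit theorems also require:

**(V)** There is a totally bounded pseudometric $s$ on $\mathbb R$ such that
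$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{s(r,t)\le\delta}|V_n(t)-V_n(r)|=0.$$

A *weight* is a continuous function $q\colon[0,1]\to[0,\infty)$ that is symmetric about $1/2$ and nondecreasing on $[0,1/2]$. We treat two cases together. In each of them $q$ is necessarily positive on $(0,1)$.

**Case I.** $\displaystyle\int_0^{1/2}q(x)^{-2k}x^{k-3/2}\,dx<\infty$ for some $k\ge1$.

**Case II.** $V_n=\overline H_n$ for all $n$, and $\displaystyle\int_0^{1/2}q(x)^{-2k}x^{k-1}\,dx<\infty$ for some $k\ge1$.

The integral conditions are Schneemeier's $(\tilde Q_k)$ and $(Q_k)$. The truncated weighted process is

$$W_n(t):=\begin{cases}U_n(t)/q(V_n(t)),& N^{-1}\le V_n(t)<1-N^{-1},\\ 0,&\text{otherwise.}\end{cases}$$

By the general criterion of Gaenssler and Schneemeier (1986), $(W_n)$ is *relatively $\mathscr L_b$-sequentially compact* if and only if

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P^*\Big(\sup_{s(r,t)\le\delta}|W_n(t)-W_n(r)|\ge\varepsilon\Big)=0\quad\text{for every }\varepsilon>0, \tag{A}$$

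$$(W_n(t))_{n}\ \text{is bounded in probability for every }t\in\mathbb R. \tag{B}$$

The sequence is called *$\mathscr L_b$-convergent* if, in addition, its finite-dimensional distributions converge. It then converges weakly in $\ell^\infty(\mathbb R)$ to a tight limit [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.7]. We verify (A) and (B) directly.

We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$-norm. Suprema over intervals are measurable by right-continuity. For other suprema we use outer expectations; the proofs bound them by measurable variables.

## 3. Weak convergence of the weighted process.

For a bounded measurable $g\colon Z^m\to\mathbb R$, put

$$X_n(g):=N^{1/2}|E_N|^{-1}\sum_{a\in E_N}\big[g(\xi_{na})-\mathbb E g(\xi_{na})\big].$$

Increments of $U_n$ have this form, and so do linear combinations of values of $W_n$.

**PROPOSITION 3.1.** (i) *For $p\ge2$ there is a constant $C=C(p,m)$ such that $|g|\le b$ implies*
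$$\|X_n(g)\|_p\le C\big[\|X_n(g)\|_2+bN^{-1/2}\big].$$

(ii) *If $\sup|g_n|=o(N^{1/2})$ and $\|X_n(g_n)\|_2\to\sigma<\infty$, then $X_n(g_n)$ converges in law to $\mathcal N(0,\sigma^2)$.*

Two maximal inequalities follow from part (i). Call a nonempty interval $I\subset[-\infty,\infty]$ a *$\delta$-interval* if $|\overline H_n(t)-\overline H_n(r)|\le\delta$ for all $r,t\in I$. It need not contain its endpoints, so jumps of $\overline H_n$ cause no difficulty.

**LEMMA 3.2.** *For $p>2$ there is a constant $C=C(p,m)$ such that, for every $\delta\ge N^{-1}$, every $\delta$-interval $I$ and every $r\in I$,*
$$\Big\|\sup_{t\in I}|U_n(t)-U_n(r)|\Big\|_p\le C\delta^{1/2}.$$

**LEMMA 3.3.** *Assume* (1), *and let*
$$\omega_n(\delta):=\sup\big\{|U_n(t)-U_n(r)|:\ r,t\in[-\infty,\infty],\ |V_n(t)-V_n(r)|\le\delta\big\}.$$
*For $p>2$ there is a constant $C=C(p,m,K)$ such that $\|\omega_n(\delta)\|_p\le C\delta^{1/2-2/p}$ whenever $N^{-1}\le\delta\le1$.*

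These lead to Schneemeier's theorems.

**THEOREM 3.4.** *Assume* (1) *and* (V). *In Case* I *and in Case* II, *the sequence $(W_n)$ is relatively $\mathscr L_b$-sequentially compact.*

**THEOREM 3.5.** *With the hypotheses of Theorem* 3.4, *$(W_n)$ is $\mathscr L_b$-convergent to a centered Gaussian process if and only if $\mathbb E[W_n(r)W_n(t)]$ converges for all $r,t\in\mathbb R$.*

In Case II the truncation can be removed. Let $\widetilde W_n:=U_n/q(\overline H_n)$ on $\{0<\overline H_n<1\}$. Outside this set $U_n$ vanishes almost surely, and we put $\widetilde W_n:=0$.

**COROLLARY 3.6.** *In Case* II, *under* (V), *Theorems* 3.4 *and* 3.5 *also hold with $\widetilde W_n$ in place of $W_n$.*

**REMARK 3.7.**

1. The statement of Proposition 3.1 is not new. For increments of $U_n$ and even $p$, part (i) is Proposition 3.1 of Schneemeier (1993). Part (i) also follows from the Bernstein inequality of Maurer (2019), which is proved by the entropy method. Part (ii) follows from a bound of Maurer and Pontil (2018), which rests on Stein's method. The proof below uses neither method.

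2. Maurer (2019) is the closest work to our proof of Proposition 3.1. He uses second differences to show that the Efron–Stein sum of conditional variances is concentrated. We use the predictable variation instead, whose mean is exactly the variance. Houdré and Reynaud-Bouret (2003) had already applied a concentration inequality to its square root, for degenerate $U$-statistics of order two.

3. The bisection in Lemma 3.2 is the classical one; see Serfling (1970) and Móricz (1976). The choice of representative pairs in Lemma 3.3 is familiar from chaining [van der Vaart and Wellner (1996), proof of Theorem 2.2.4], and dyadic blocks are a standard way to handle weights. From Schneemeier's proof we keep the use of monotonicity at scale $1/N$ and the removal of the truncation by a first moment bound.

## 4. Proofs.

We omit the index $n$ where no confusion can arise. The letter $C$ denotes constants that do not depend on $n$. We use two elementary facts repeatedly. First, the proportion of tuples in $E_N$ that contain a given index is $m/N$, and the proportion that contain two given indices is at most $(m/N)^2$. Second,

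$$\Big\|\max_{j\le L}|\zeta_j|\Big\|_p\le L^{1/p}\max_{j\le L}\|\zeta_j\|_p. \tag{3}$$

To check (2), let $A_a:=\{r<h(\xi_a)\le t\}$. The covariance of $1_{A_a}$ and $1_{A_{a'}}$ is at most $\mathbb P(A_a)$, and it is zero unless $a$ and $a'$ share an index. For fixed $a$, at most a proportion $m^2/N$ of the tuples $a'$ do so. Summing gives (2).

We also need two standard facts about a martingale $Y_j=d_1+\dots+d_j$, $j\le N$, with $|d_i|\le c$. Let $S:=\big[\sum_i\mathbb E(d_i^2\mid\mathscr F_{i-1})\big]^{1/2}$.

**(M1)** For $p\ge2$, $\ \|Y_N\|_p\le C_p\,(\|S\|_p+c)$.

**(M2)** If, along a sequence of such martingales, $c\to0$ and $S$ tends in probability to a constant $\sigma>0$, then $Y_N$ converges in law to $\mathcal N(0,\sigma^2)$.

Fact (M2) is the martingale central limit theorem [Billingsley (1995), Theorem 35.12]. Fact (M1) is an easy case of an inequality of Burkholder (1973). Indeed, a second order Taylor expansion of $|y|^p$ at each step, followed by the inequalities of Hölder and Doob, gives

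$$\|Y_N\|_p^p\le p^2\,\mathbb E\Big[\big(\max_j|Y_j|+c\big)^{p-2}S^2\Big]\le p^2\big(2\|Y_N\|_p+c\big)^{p-2}\|S\|_p^2 .$$

So either $\|Y_N\|_p\le c$ or $\|Y_N\|_p\le C_p\|S\|_p$.

**PROOF OF PROPOSITION 3.1.** Let $|g|\le b$ and $X:=X_n(g)$, and let $\mathscr F_i$ be generated by $\xi_1,\dots,\xi_i$. Then $X$ is the sum of the martingale differences

$$d_i=d_i(\xi_1,\dots,\xi_i)=N^{1/2}|E_N|^{-1}\sum_{a\ni i}\big[\mathbb E(g(\xi_a)\mid\mathscr F_i)-\mathbb E(g(\xi_a)\mid\mathscr F_{i-1})\big],$$

where the conditional expectations are computed by integrating out the later variables. Each bracket is at most $2b$ in absolute value and involves only variables whose indices lie in $a$. Hence $|d_i|\le2bmN^{-1/2}$, and changing one $\xi_j$ with $j\ne i$ changes $d_i$ by at most $4bm^2N^{-3/2}$.

With $\nu_i$ the law of $\xi_i$, we have

$$S=\Big[\sum_{i=1}^N\int d_i(\xi_1,\dots,\xi_{i-1},z)^2\,\nu_i(dz)\Big]^{1/2}.$$

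This is the norm of a vector in $\bigoplus_iL^2(\nu_i)$, and its $i$th component does not involve $\xi_i$. By the triangle inequality, changing any one observation changes $S$ by at most
$$N^{1/2}\cdot4bm^2N^{-3/2}=4bm^2/N.$$
By independence, the differences of the Doob martingale of $S$ obey the same bound. Applying (M1) to that martingale gives $\|S-\mathbb ES\|_p\le CbN^{-1/2}$. Moreover $\|S\|_2=\|X\|_2$, and this number is within $\|S-\mathbb ES\|_2$ of $\mathbb ES$. Therefore

$$\big\|\,S-\|X\|_2\,\big\|_p\le CbN^{-1/2}. \tag{4}$$

Part (i) follows from (4) and (M1). Part (ii) follows from (4) and (M2) if $\sigma>0$, and it is trivial if $\sigma=0$. $\square$

**PROOF OF LEMMA 3.2.** Write $M(I,r):=\sup_{t\in I}|U(t)-U(r)|$. Let $\varphi(\delta)$ be the supremum of $\|M(I,r)\|_p$ over all $\delta$-intervals $I$ and all $r\in I$. By (2) and Proposition 3.1(i),

$$\|U(t)-U(r)\|_p\le C\delta^{1/2}\quad\text{if }\delta\ge N^{-1}\text{ and } r,t\text{ lie in one }\delta\text{-interval}. \tag{5}$$

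If $I=[u,u']$ is an $N^{-1}$-interval, the monotonicity of $H$ and $\overline H$ gives
$$M(I,r)\le|U(u')-U(u)|+2N^{-1/2}.$$
Every interval is an increasing union of closed ones, so (5) and monotone convergence yield $\varphi(N^{-1})\le CN^{-1/2}$.

Now let $I$ be a $2\delta$-interval with $\delta\ge N^{-1}$. Split it according to whether $\overline H(t)\le\inf_I\overline H+\delta$. This gives at most two $\delta$-intervals $I_l$. For any points $r_l\in I_l$,
$$M(I,r)\le\max_l\big[M(I_l,r_l)+|U(r_l)-U(r)|\big].$$
By (3) and (5),
$$\varphi(2\delta)\le2^{1/p}\varphi(\delta)+C\delta^{1/2}.$$
Thus the numbers $y_j:=\varphi(2^j/N)\,(2^j/N)^{-1/2}$ satisfy $y_0\le C$ and $y_{j+1}\le2^{1/p-1/2}y_j+C$. Since $p>2$, they are bounded by a constant depending only on $p$ and $m$. The lemma follows because $\varphi$ is nondecreasing. $\square$

**PROOF OF LEMMA 3.3.** The nonempty sets $\{j\delta\le\overline H<(j+1)\delta\}$, $j=0,1,\dots$, partition $[-\infty,\infty]$ into at most $2/\delta$ intervals, each a $\delta$-interval. Consider the pairs $(I,I')$ of these intervals for which some $(u,u')\in I\times I'$ has $|V(u')-V(u)|\le\delta$, and fix one such $(u,u')$ for each pair. Then

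$$\omega_n(\delta)\le\max_{(I,I')}\big[M(I,u)+|U(u')-U(u)|+M(I',u')\big].$$

Each bracket has $L^p$-norm at most $C\delta^{1/2}$, by Lemma 3.2 for the outer terms and by (1) and Proposition 3.1(i) for the middle term. There are at most $4/\delta^2$ brackets, so (3) gives the result. $\square$

**PROOF OF THEOREM 3.4.** Put $p:=8k$. Let $\alpha:=1/2-2/p$ in Case I and $\alpha:=1/2$ in Case II, and set $\rho(x):=x^\alpha/q(x)$ for $0<x\le1/2$. In both cases the condition on $q$ reads
$$\int_0^{1/2}\rho(y)^{2k}\,\frac{dy}y<\infty .$$
Since $\rho(y)\ge\rho(x)/2$ for $x/2\le y\le x$, we have $\rho(x)^{2k}\le C\int_{x/2}^x\rho(y)^{2k}\,dy/y$. Hence

$$\lim_{x\downarrow0}\rho(x)=0\qquad\text{and}\qquad\sum_{j\ge1}\rho(2^{-j})^p<\infty. \tag{6}$$

*Part 1: the tails and condition* (B). Let $v:=\min(V,1-V)$, so that $q(V)=q(v)$, and let $T(\delta):=\sup\{|U(t)|:v(t)\le\delta\}$. Then
$$\|T(\delta)\|_p\le C\delta^\alpha\qquad\text{for }N^{-1}\le\delta\le1.$$
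In Case I this follows from Lemma 3.3, because $U(\pm\infty)=0$ gives $T(\delta)\le\omega_n(\delta)$. In Case II it follows from Lemma 3.2, applied to $\{\overline H\le\delta\}$ with $r=-\infty$ and to $\{\overline H\ge1-\delta\}$ with $r=\infty$.

On the set $\{2^{-j}\le v<2^{1-j}\}$, $j\ge1$, we have $|W|\le T(2^{1-j})/q(2^{-j})$, and $W$ vanishes there if $2^{1-j}<N^{-1}$. It also vanishes where $v=0$. So $R_J:=\sup\{|W(t)|:v(t)<2^{-J}\}$ satisfies

$$\mathbb E R_J^p\le C\sum_{j>J}\rho(2^{-j})^p\qquad\text{for all } J\ge0\text{ and all } n. \tag{7}$$

Taking $J=0$ shows that $\sup_t|W_n(t)|$ is bounded in $L^p$, which proves (B).

*Part 2: condition* (A). Fix $J\ge1$. Choose a continuous function $w$ on $[0,1]$ with $0\le w\le1/q$ that equals $1/q$ on $[2^{-J},1-2^{-J}]$ and vanishes near $0$ and $1$. For large $n$, the function $w(V)$ vanishes wherever $W$ is truncated, and therefore $|W-w(V)U|\le R_J$ everywhere. Consequently, if $|V(t)-V(r)|\le\eta\le1$, then

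$$|W(t)-W(r)|\le2R_J+\omega_n(\eta)\max w+\omega_n(1)\sup_{|x-y|\le\eta}|w(x)-w(y)|. \tag{8}$$

By (V), for each $\eta>0$ there is a $\delta>0$ such that, for large $n$, (8) applies to all pairs with $s(r,t)\le\delta$. By Lemma 3.3, (6) and (7), the $L^p$-norm of the right side of (8) tends to zero if we take first $\limsup_{n}$, then $\eta\downarrow0$, and finally $J\to\infty$. Markov's inequality gives (A). $\square$

**PROOF OF THEOREM 3.5.** By (7) with $J=0$, the products $W_n(r)W_n(t)$ are uniformly integrable. So convergence of the finite-dimensional distributions implies convergence of the covariances.

Conversely, suppose the covariances converge. Any linear combination $\sum_lc_lW_n(t_l)$ then has a convergent variance. It equals $X_n(g_n)$ for a kernel $g_n$ which, by (6), satisfies

$$\sup|g_n|\le\frac{\sum_l|c_l|}{q(1/N)}=N^\alpha\rho(1/N)\sum_l|c_l|=o(N^{1/2}).$$

By Proposition 3.1(ii) and the Cramér–Wold device, the finite-dimensional distributions converge to centered Gaussian laws. Theorem 3.4 supplies (A) and (B). $\square$

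**PROOF OF COROLLARY 3.6.** Here $\alpha=1/2$, and $D_n:=\widetilde W_n-W_n$ vanishes outside $\{0<v\le N^{-1}\}$. By monotone convergence, the supremum of $H$ over $\{\overline H\le\delta\}$ has mean at most $\delta$. The same holds for the supremum of $1-H$ over $\{1-\overline H\le\delta\}$. Hence $\mathbb ET(\delta)\le4N^{1/2}\delta$ for every $\delta>0$. With $x_j:=2^{-j}/N$, summing over the sets $\{x_j<v\le2x_j\}$ and using (6) gives

$$\mathbb E\sup_t|D_n(t)|\le\sum_{j\ge1}\frac{\mathbb ET(2x_j)}{q(x_j)}\le8\sum_{j\ge1}2^{-j/2}\rho(x_j)\to0.$$

So $\widetilde W_n$ inherits (A) and (B) from $W_n$, and the two sequences have the same finite-dimensional limits, if any. Finally, (2) with one endpoint at $\pm\infty$ gives $\mathbb EU(t)^2\le m^2v(t)$, so that
$$\|D_n(t)\|_2\le m\sup_{x\le1/N}\rho(x)\to0.$$
Since $W_n(t)$ is bounded in $L^2$, the covariances of $\widetilde W_n$ and $W_n$ differ by $o(1)$. Both theorems therefore carry over. $\square$

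## REFERENCES

BILLINGSLEY, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

BILLINGSLEY, P. (1995). *Probability and Measure*, 3rd ed. Wiley, New York.

BURKHOLDER, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

GAENSSLER, P. and SCHNEEMEIER, W. (1986). On functional limit theorems for a class of stochastic processes indexed by pseudo-metric parameter spaces (with applications to empirical processes). In *Probability in Banach Spaces 6. Progr. Probab.* **20** (1990). Birkhäuser, Boston.

HOUDRÉ, C. and REYNAUD-BOURET, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications. Progr. Probab.* **56** 55–69. Birkhäuser, Basel.

MAURER, A. (2019). A Bernstein-type inequality for functions of bounded interaction. *Bernoulli* **25** 1451–1471. arXiv:1701.06191.

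MAURER, A. and PONTIL, M. (2018). Empirical bounds for functions with weak interactions. In *Proc. 31st Conference on Learning Theory.* arXiv:1803.03934.

MÓRICZ, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* **35** 299–314.

SCHNEEMEIER, W. (1993). Weak convergence and Glivenko–Cantelli results for weighted empirical U-processes. *Ann. Probab.* **21** 1170–1184.

SERFLING, R. J. (1970). Moment inequalities for the maximum cumulative sum. *Ann. Math. Statist.* **41** 1227–1234.

SILVERMAN, B. W. (1983). Convergence of a class of empirical distribution functions of dependent random variables. *Ann. Probab.* **11** 745–751.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
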